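# Fixed Worker Territories in Spatial Crowdsourcing: A Constant Ratio in the Plane, a Tight Randomized Bound, and a Threshold at Three

Claude

*Autonomous unpublished manuscript*

***Abstract*—The nearest assignment lets a crowdsourcing platform dispatch each task without seeing the other tasks. With n workers, however, its round trips can be n times longer than optimal. This paper studies the best possible rule of this kind, that is, a division of the space into territories that is fixed before any task is known. For homogeneous workers in the Euclidean plane or a planar road network, we construct deterministic territories with a constant ratio. In general metric spaces, we prove that the optimal expected ratio of randomized territories is Θ(log n/log log n), and that deterministic territories achieve O(log² n). We then require every task to go to a worker at most c times farther away than its nearest worker. For deterministic territories in general metrics, this requirement has a sharp threshold: the worst-case ratio is n for every c < 3 and polylogarithmic in n for every fixed c > 3. None of these upper bounds depends on the number of tasks or locations. With heterogeneous workers, the quality-cost guarantee loses a further factor ρ, the largest ratio between two qualities, and deterministic territories cannot avoid a loss of ρ.**

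***Index Terms*—Spatial crowdsourcing, nearest assignment, territory design, and multi-depot routing.**

## I. Introduction

A spatial crowdsourcing platform sends workers to tasks at given locations and pays for their travel. Wang and Wu [1] formulated the Cost-efficient Worker Recruitment Problem (CWRP), which maximizes the collected quality per unit of travel while covering every task. They observed that the nearest assignment loses a factor linear in the number of workers, so they replaced it with an algorithm that needs the whole task set.

That replacement gives up a useful property. Under the nearest assignment, the location of a task alone determines its worker. A task can be dispatched as soon as it appears, and workers never have to coordinate. It is natural to ask whether this property forces the linear loss.

Consider six workers of quality 1, evenly spaced on a unit circle. Six tasks lie very close to the center, each displaced toward a different worker. The table compares two fixed rules as the displacements tend to zero.

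| Rule | Workers used | Total length | Quality-cost ratio |
|---|---|---|---|
| Nearest worker | 6 | 12 | 0.5 |
| One worker owns a small central disk | 1 | 2 | 3 |

A slight change of the territories repairs this example. The difficulty is to repair all task sets at once, for arbitrary worker positions. Hwang, Jaillet, and Zhou [2] posed this problem for multi-depot routing. They obtained sublinear ratios for two special families of positions and left the general case open.

We make the following contributions. The first three concern homogeneous workers.

- In the plane, deterministic territories have ratio O(1/ε), even if each task must go to a (1+ε)-approximate nearest worker. Planar road networks also admit a constant ratio (Theorem 3).
- In general metrics, the optimal randomized ratio is Θ(log n/log log n) (Theorems 2 and 5). Deterministic territories achieve O(log² n) (Theorem 6).
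- In general metrics, deterministic rules that use a c-approximate nearest worker cannot beat the ratio n when c < 3. They achieve O(ε⁻⁴ log⁶ n) when c = 3+ε (Theorems 1 and 7).
- For heterogeneous workers in the plane, the best quality-cost guarantee of deterministic territories is Θ(1/ρ) (Theorem 4).

We do not determine the exact order of the deterministic ratio in general metrics.

## II. Related Works

*a) Multi-Depot Routing:* With full information, the homogeneous CWRP is the multiple-depot traveling salesman problem, which has a (1+1/√2)-approximation [3]. The closest work on fixed territories is [2]. It proves that the nearest assignment has worst-case ratio n. It also gives the ratio O(log n) for collinear depots, and a bound linear in the ratio of the largest to the smallest distance between depots. Universal Steiner trees [4, 5] and random tree embeddings [6] also yield territories. Their guarantees are O(log² N) and O(log N), where N counts all possible locations and may be unbounded in terms of n.

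*b) Metric Partitions:* Several of our tools come from this area.

- Grouping points by their distance to a terminal set goes back to Whitney; see [7, 8].
- Theorem 5 adapts the 0-extension rounding of [9, 10].
- Lemma 2 is the exponential-shift argument of [11], as used for sparse partitions in [8].
- An expander with pendant terminals gives a lower bound of order √(log n) for 0-extension [9], which was improved by a two-level graph construction [12]. Theorem 2 uses about log log n levels and tests all of them with one short path.

*c) Stable Selection:* The proof of Theorem 7 sparsifies distributions by sampling, as in [13]. Its factor 3 arises from the triangle inequality in the same way as for minimum-distance estimators [14]. Topological arguments like the one in Theorem 1 also give lower bounds for list-replicable algorithms [15].

## III. Problem Statement

### A. Network Model

Let $(X,d)$ be a metric space, possibly infinite, and let $W\subseteq X$ be the positions of $n\ge2$ workers. Write $r(x)=\min_{w\in W}d(x,w)$. The function $r$ is 1-Lipschitz.

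A *path* is a finite sequence of points, and its length is the sum of consecutive distances. A path of length at most $\ell$ splits into at most $1+\ell/s$ subpaths of length at most $s$.

A task set is a finite set $S\subseteq X$. Each worker makes a shortest round trip through its assigned tasks. We write $\mathrm{OPT}(S)$ for the minimum total length over all assignments. Throughout, $0<\varepsilon\le1$.

### B. Problem Formulation

A *territory map* is a function $f:X\to W$. It may depend on $X$ and $W$, but not on $S$. Let $\mathrm{cost}_f(S)$ be the total length when each $x\in S$ is assigned to $f(x)$.

The *ratio* of $f$ is the least $\alpha$ such that

$$\mathrm{cost}_f(S)\le\alpha\cdot\mathrm{OPT}(S)\qquad\text{for every task set }S. \tag{1}$$

For a randomized map, the left side is replaced by its expectation, with $S$ fixed independently of the random choices.

The map has *detour* $c$ if $d(x,f(x))\le c\,r(x)$ for all $x$. Detour 1 is the nearest assignment.

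### C. Hardness Analysis

Both lower bounds below hold regardless of computational power.

**Theorem 1.** *There are n workers in $\ell_\infty^n$ such that every deterministic territory map with detour $c<3$ has ratio at least n.*

*Proof.* Let $w_i$ have coordinate 0 in position $i$ and coordinate 2 elsewhere. For a probability vector $p\in\mathbb R^n$, define the location $x(p)$ by

$$x(p)_i=3-\frac{2p_i}{\max_k p_k}.$$

All coordinates lie in $[1,3]$. Hence $d(x(p),w_i)=x(p)_i$ and $r(x(p))=1$. A map with detour below 3 can therefore assign $x(p)$ to $w_i$ only if $p_i>0$.

This is the boundary condition of Sperner's lemma. Every triangulation of the probability simplex thus has a simplex whose $n$ vertices receive $n$ different workers. Since $x(p)$ is uniformly continuous, for every $\delta>0$ we obtain $n$ tasks that are pairwise within distance $\delta$ and go to different workers.

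The map pays at least $2n$ for these tasks. One worker can serve them all at cost at most $2+n\delta$. Letting $\delta\to0$ proves the claim. □

**Theorem 2.** *For all large n, there is a finite metric space with n workers in which every territory map, even a randomized one, has ratio $\Omega(\log n/\log\log n)$.*

*Proof.* *1) The space.* Let $g=2^h$ with $h\ge1$. Let $G$ be a connected 3-regular graph with girth greater than $10g$ and $2^{O(g)}$ vertices [16]. For $i=1,\dots,h$, obtain $H_i$ by replacing each edge of $G$ with a path of $2^i$ edges, each of length $1/g$.

Let $V$ be the product of the vertex sets of $H_1,\dots,H_h$, with the maximum metric. Attach a worker $v^*$ to each $v\in V$ by a pendant edge of length 1.

This gives $2^{O(g\log g)}$ workers, so we can take $g=\Theta(\log n/\log\log n)$. To reach exactly $n$, attach the remaining workers by pendant edges of length $g$.

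*2) The tasks.* Independently for each $i$, take a stationary simple random walk $u_0,u_1,\dots$ on $G$ and a uniform offset $o\in\{0,\dots,2^i-1\}$. At time $t$, write $o+t=a2^i+e$ with $0\le e<2^i$. The $i$th coordinate of $x_t\in V$ is the point $e$ steps along the subdivided edge from $u_a$ to $u_{a+1}$.

All $x_t$ have the same distribution, and $d(x_t,x_{t+1})\le1/g$. For $S=\{x_1,\dots,x_g\}$, the worker $x_1^*$ shows that $\mathrm{OPT}(S)\le4$. By averaging, it suffices to prove that $\mathbb E\,\mathrm{cost}_f(S)=\Omega(g)$ for every deterministic $f$.

Say that $x\in V$ has *class* $i\in\{1,\dots,h\}$ if $2^{i-1}\le d(x,f(x))<2^i$, and class $\infty$ if $d(x,f(x))\ge g$. Let $p_i$ be the probability that $x_t$ has class $i$. A *cell* consists of all points with a given worker and a given finite class.

*3) The walk rarely returns to a cell.* Put $\lambda=2\sqrt2/3$. We claim that, for $1\le t\le t'\le g$,

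$$\Pr[x_t,x_{t'}\text{ lie in the same cell of class }i]\le\lambda^{\lfloor(t'-t)/2^i\rfloor-1}\,p_i. \tag{2}$$

This is immediate unless the exponent is positive, so assume that it is. Condition on the offset in coordinate $i$ and on the whole trajectories of the other coordinates. Let $(u_a,u_{a+1})$ and $(u_b,u_{b+1})$ be the edges in use at times $t$ and $t'$. Then $s=b-a-1$ is at least the exponent in (2) and at most $g$.

Fix a cell $C$ of class $i$, with worker $v^*$. Define

$$F(u)=\Pr[x_t\in C\mid u_{a+1}=u],\qquad F'(u)=\Pr[x_{t'}\in C\mid u_b=u].$$

Every point of $C$ is within distance $2^i$ of $v$. In $H_i$, this is the length of $g$ original edges. So $F$ and $F'$ are supported in a common ball of radius $g+2$ in $G$.

Walks of $s$ steps from this ball stay in a ball of radius $2g+2$, which is a tree. The transition operator of the infinite 3-regular tree has norm $\lambda$ [17]. Let $P$ be the transition operator of $G$, and take inner products with respect to the uniform distribution. The Markov property gives

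$$\Pr[x_t,x_{t'}\in C]=\langle F,P^sF'\rangle\le\lambda^s\|F\|_2\|F'\|_2\le\lambda^s\,\frac{\mathbb EF+\mathbb EF'}2,$$

where the last step uses $0\le F,F'\le1$. Summing over $C$ and removing the conditioning proves (2).

*4) Counting the visited cells.* Let $N_C$ be the number of times $t$ with $x_t\in C$. Sums below run over the cells of class $i$. We have $\mathbb E\sum_CN_C=gp_i$, and (2) gives

$$\mathbb E\sum_CN_C^2\le\frac{2\cdot2^i}{\lambda(1-\lambda)}\,gp_i\le40\cdot2^i\,gp_i.$$

Let $Z_i$ be the number of visited cells of class $i$. By the Cauchy–Schwarz inequality, $\mathbb EZ_i\ge gp_i/(40\cdot2^i)$.

A worker whose highest visited cell has class $i$ travels at least $2^i\ge\sum_{k\le i}2^{k-1}$. Therefore,

$$\mathbb E\,\mathrm{cost}_f(S)\ge\sum_{i=1}^h2^{i-1}\,\mathbb EZ_i\ge\frac{g(1-p_\infty)}{80}.$$

The task $x_1$ alone gives $\mathbb E\,\mathrm{cost}_f(S)\ge2gp_\infty$. One of these two bounds is at least $g/81$. □

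### D. Reduction to a Single Layer

For $j\in\mathbb Z$, define the *layer* $X_j=\{x:2^j\le r(x)<2^{j+1}\}$. A path in $X_j$ is *short* if its length is at most $2^{j-1}$. A task located at a worker is always given to that worker.

The next lemma lets us design each layer separately, with no loss that depends on the number of layers.

**Lemma 1.** *Suppose that a possibly randomized map f satisfies, for every j and every short path P in $X_j$,*

$$\mathbb E\sum_{w\in f(P)}\ \max_{x\in P:\,f(x)=w}d(x,w)\le K\,2^j. \tag{3}$$

*Then f has ratio at most 15K.*

*Proof.* Consider one tour of an optimal solution, of length $\Lambda$. Place its points on $[0,\Lambda]$ according to the distance traveled, and interpolate $r$ linearly between them. The resulting function is 1-Lipschitz and vanishes at $\Lambda$.

For each $j$, group the tour's tasks in $X_j$ greedily. If the first ungrouped task is at position $t$, its group consists of all tasks of $X_j$ in the interval $I=[t,t+2^{j-1}]$. Each group is a short path. Also, $I\subseteq[0,\Lambda]$, because $\Lambda-t\ge r(t)\ge2^j$.

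Intervals of the same layer are disjoint. On an interval of layer $j$, we have $2^{j-1}\le r<5\cdot2^{j-1}$. A given value of $r$ satisfies this for at most three values of $j$. Hence all the intervals together have length at most $3\Lambda$.

Now consider a worker who owns tasks in a group of layer $j$, and let $D\ge2^j$ be its largest distance to one of them. By following the order of the path, it serves them with a round trip of length at most $2D+2^{j-1}\le2.5D$. By (3), the expected cost of the group is at most $2.5K2^j=5K|I|$.

Finally, sum over all groups and all optimal tours, and concatenate the round trips of each worker. □

## IV. 2-D Topology

### A. Homogeneous Crowdsourcing Quality

In the plane, it is enough to round each location to a square whose size is proportional to its distance from the workers.

**Theorem 3.** *For any worker positions in the Euclidean plane, there is a deterministic territory map with detour $1+\varepsilon$ and ratio at most $600/\varepsilon$. In the shortest-path metric of any connected, weighted planar graph, there is a deterministic territory map with ratio $O(1)$.*

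*Proof.* For layer $j$, tile the plane with half-open squares of side $s=\varepsilon2^j/3$. In each square that meets $X_j$, choose a point $x_0\in X_j$. Assign all points of $X_j$ in that square to a nearest worker of $x_0$. For such a point $x$,

$$d(x,f(x))\le d(x,x_0)+r(x_0)\le r(x)+2\sqrt2\,s\le(1+\varepsilon)\,r(x)\le4\cdot2^j.$$

A short path splits into at most $1+1.5/\varepsilon$ subpaths of length at most $s$, and each of these meets at most four squares. The path therefore uses at most $10/\varepsilon$ workers. Lemma 1 applies with $K=40/\varepsilon$.

For planar graphs, we use the following result of [18]; see also [8]. There are absolute constants $\sigma$ and $\tau$ such that, for every $t>0$, the vertices can be partitioned into parts of metric diameter at most $\sigma t$, with every ball of radius $t$ meeting at most $\tau$ parts. Take $t=2^{j-1}$ and use the parts in place of the squares. Then (3) holds with $K=\tau(2+\sigma/2)$. □

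### B. Heterogeneous Crowdsourcing Quality

As in [1], worker $w$ now earns quality $q_w>0$ per task, and $\rho=q_{\max}/q_{\min}$. The *effectiveness* of an assignment is its total quality divided by its total length. We consider task sets with $\mathrm{OPT}(S)>0$.

**Theorem 4.** *A territory map with ratio $\alpha$ attains at least a $1/(\alpha\rho)$ fraction of the optimal effectiveness, in expectation if the map is randomized. For every $\rho\ge1$, there are two workers in the plane for which no deterministic map guarantees a fraction larger than $1/\rho$.*

*Proof.* The optimal effectiveness is at most $|S|q_{\max}/\mathrm{OPT}(S)$. The map attains at least $|S|q_{\min}/(\alpha\,\mathrm{OPT}(S))$, using Jensen's inequality in the randomized case.

For the second claim, put a worker of quality 1 at the origin and a worker of quality $\rho$ at $(R,0)$, where $R=2+3\rho^2$. Let $Q=[1,2]\times[0,1]$. There are two cases.

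(1) Some $x\in Q$ belongs to the second worker. For $S=\{x\}$, the map has effectiveness at most $\rho/(6\rho^2)$, while the optimum is at least $1/(2\sqrt5)$. The fraction attained is below $1/\rho$.

(2) All of $Q$ belongs to the first worker. Let $S$ be a fine grid in $Q$, and put $T=\mathrm{cost}_f(S)$. The second worker can serve $S$ at cost at most $T+2R$, so the fraction attained is at most $(T+2R)/(\rho T)$. This tends to $1/\rho$ as the grid is refined. □

## V. General Topology

By Lemma 1, we may work in one layer. We rescale it so that $1\le r(x)<2$ and short paths have length at most $1/2$.

### A. Randomized Territories

**Theorem 5.** *In every metric space, there is a randomized territory map with ratio $O(\log n/\log\log n)$.*

*Proof.* Put $B=2\sqrt{\ln n}$. Draw $R\in[2,2B]$ with density $1/(R\ln B)$, and order the workers uniformly at random. Assign $x$ to the first worker within distance $R$ of it.

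Fix two locations $x,x'$, and sort the workers by $\min\{d(x,w),d(x',w)\}$. If $f(x)\ne f(x')$, then the first worker in the union of the two balls of radius $R$ lies in only one of them.

For the $\ell$th worker in the sorted list, this requires $R$ to lie in an interval of length at most $d(x,x')$. For such $R$, the union contains at least $\ell$ workers, so this worker comes first with probability at most $1/\ell$. Multiplying by $R$ cancels the density, and thus

$$\mathbb E\big[R\cdot\mathbf 1\{f(x)\ne f(x')\}\big]\le\frac{1+\ln n}{\ln B}\,d(x,x').$$

The number of workers on a path is at most one plus the number of changes along it. Each worker contributes at most $R$ to (3). So (3) holds with $K=2B+(1+\ln n)/(2\ln B)$. □

### B. Deterministic Territories

A deterministic map must handle all short paths simultaneously. Our maps give each worker a bonus $b_w$ and each location a vector $s\in\mathbb R^W$.

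The *winner* for $s$ is a worker maximizing $b_w-s_w$. A worker is *t-close* for $s$ if its value of $b_w-s_w$ is within $t$ of the maximum. We use the following observation repeatedly:

$$\text{if }\|s-s'\|_\infty\le\delta,\text{ then every }t\text{-close worker for }s'\text{ is }(t+2\delta)\text{-close for }s. \tag{4}$$

**Lemma 2.** *For any M vectors in $\mathbb R^W$, there are bonuses $b_w\in[0,2\ln(2n)]$ such that each of the vectors has at most $k=\lceil21\ln(4M)\rceil$ workers that are 3-close.*

*Proof.* Draw the bonuses independently from the exponential distribution with mean 1. The probability that one of them exceeds $2\ln(2n)$ is at most $1/4$.

Fix a vector $s$, and assume $n>k$. Condition on which $k$ workers have the largest values of $b_w-s_w$, and on the values of all other workers. Let $\theta$ be the largest of those other values.

The top $k$ values are now independent, and each is conditioned to exceed $\theta$. By memorylessness, each exceeds $\theta+3$ with probability at least $e^{-3}$. If more than $k$ workers are 3-close, then none of them does. This has probability at most $(1-e^{-3})^k\le1/(4M)$. A union bound completes the proof. □

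**Theorem 6.** *In every metric space, there is a deterministic territory map with ratio $O(\log^2n)$. If X has finitely many points N, there is also one with detour $1+\varepsilon$ and ratio $O(\varepsilon^{-1}\log n\log N)$.*

*Proof.* Apply Lemma 2 to the $n$ vectors $s^u=(d(u,w)/5)_{w\in W}$, for $u\in W$. Let $u(x)$ be a nearest worker of $x$, and let $f(x)$ be the winner for $s^{u(x)}$. Comparing the winner with $u(x)$ gives $d(x,f(x))\le2+10\ln(2n)$.

If $x,x'$ lie on a short path, then $d(u(x),u(x'))\le5$. By (4), every worker used on the path is 2-close for the vector of its first point. There are $O(\log n)$ such workers, so $K=O(\log^2n)$.

For the second claim, put $\beta=2\ln(2n)/\varepsilon$. Apply Lemma 2 to the vectors $(\beta d(x,w))_{w\in W}$, of which there are at most $N$, and assign each $x$ to its winner. The winner is within distance $r(x)+\varepsilon$ of $x$.

A short path splits into $O(\beta)$ subpaths of length at most $1/\beta$. By (4), each subpath uses $O(\log N)$ workers. Hence $K=O(\beta\log N)$. □

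### C. Territories with Detour 3+ε

The first map of Theorem 6 can have detour of order $\log n$. The second has a small detour, but its guarantee depends on $N$, and Theorem 1 shows that some such dependence is necessary. We now remove the dependence on $N$ for every detour above 3.

The obstacle in Theorem 1 is that a location can adjust its distances to all $n$ workers independently. We take this freedom away by replacing the location with a distribution over nearby workers. The resulting average distances are approximately determined by a small sample. Only quasi-polynomially many distance vectors then need to be controlled, however large $X$ is.

**Algorithm 1** Proxy Assignment (one layer)

**Input:** A location $x$, the parameter $\beta=5\ln(2n)/\varepsilon$, and fixed bonuses $b_w$.
**Output:** The worker $f(x)$.

1. Form the probability distribution $\nu_x(u)\propto e^{-\beta d(x,u)}$ on $W$.
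2. For each worker $w$, compute $s^x_w=\beta\sum_{u\in W}\nu_x(u)\min\{d(u,w),8\}$.
3. Return a worker maximizing $b_w-s^x_w$.

**Theorem 7.** *In every metric space, there are bonuses for which Algorithm 1, applied in each layer, has detour $3+\varepsilon$ and ratio $O(\varepsilon^{-4}\log^6n)$.*

*Proof.* Write $\bar d=\min\{d,8\}$, which is also a metric.

*1) Choosing the bonuses.* Let $m=\lceil128\beta^2\ln(4n)\rceil$. For a sequence $U=(u_1,\dots,u_m)$ of workers, define

$$s^U_w=\frac\beta m\sum_{i=1}^m\bar d(u_i,w).$$

Choose the bonuses by applying Lemma 2 to these $n^m$ vectors. Each of them then has at most $k=O(m\log n)=O(\beta^2\log^2n)$ workers that are 3-close.

*2) Every location has few close workers.* Fix $x$, and sample the entries of $U$ independently from $\nu_x$. For each $w$, Hoeffding's inequality gives

$$\Pr\big[|s^U_w-s^x_w|>1/2\big]\le2e^{-m/(128\beta^2)}\le\frac1{2n}.$$

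Thus some $U$ satisfies $\|s^U-s^x\|_\infty\le1/2$. By (4), at most $k$ workers are 2-close for $s^x$. This holds for every $x$ in the layer, with the same bonuses.

*3) The detour.* Let $H(\nu_x)\le\ln n$ be the entropy of $\nu_x$. By the definition of $\nu_x$,

$$\beta\,\mathbb E_{u\sim\nu_x}d(x,u)-H(\nu_x)=-\ln\sum_{u\in W}e^{-\beta d(x,u)}\le\beta\,r(x).$$

Therefore,

$$\mathbb E_{u\sim\nu_x}d(x,u)\le r(x)+\varepsilon/5. \tag{5}$$

Let $w^*$ be a nearest worker of $x$. By (5) and the triangle inequality, $s^x_{w^*}/\beta\le2r(x)+\varepsilon/5$. Any two bonuses differ by at most $2\ln(2n)=2\varepsilon\beta/5$, so

$$s^x_{f(x)}/\beta\le2r(x)+3\varepsilon/5.$$

Applying the triangle inequality and (5) once more,

$$\bar d(x,f(x))\le\mathbb E_{u\sim\nu_x}\bar d(x,u)+s^x_{f(x)}/\beta\le3r(x)+4\varepsilon/5<8.$$

The truncation is therefore inactive, and $d(x,f(x))\le(3+\varepsilon)\,r(x)$.

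*4) Short paths.* Suppose that $d(x,x')\le\delta$, where $\delta=1/(16\beta^2)$. Then $\nu_{x'}(u)\ge e^{-2\beta\delta}\nu_x(u)$ for every $u$. The total variation distance between the two distributions is thus at most $2\beta\delta$. Since $0\le\bar d\le8$,

$$\|s^x-s^{x'}\|_\infty\le16\beta^2\delta=1.$$

By (4), $f(x')$ is 2-close for $s^x$. By step 2, a path of length at most $\delta$ therefore uses at most $k$ workers.

A short path splits into at most $1+8\beta^2$ such paths. By step 3, (3) holds with

$$K=8(1+8\beta^2)\,k=O(\beta^4\log^2n)=O(\varepsilon^{-4}\log^6n).$$

Lemma 1 completes the proof. □

## VI. Discussion

The maps of Section V are easy to implement. Independent exponential bonuses succeed for a given layer with probability at least $1/2$. Algorithm 1 then needs $O(n^2)$ arithmetic operations per task, using only the distances from that task to the workers and the distances between workers. Our ratios assume that each worker follows a shortest tour. Computing the tours with the Christofides–Serdyukov algorithm costs a further factor of at most $3/2$.

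Three questions are not settled here. First, our bounds for unrestricted deterministic territories in general metrics, $\Omega(\log n/\log\log n)$ and $O(\log^2n)$, do not match. Second, we have not optimized the exponent 6 in Theorem 7. Third, Theorems 1 and 7 do not cover detour exactly 3.

## VII. Conclusion

Dispatching each task by its location alone does not require a loss that is linear in the number of workers. With homogeneous workers, fixed territories lose a constant factor in the plane. In general metrics, the optimal randomized loss is $\Theta(\log n/\log\log n)$. For deterministic rules in general metrics, the linear loss is caused by insisting on a nearly nearest worker: it persists for every detour below 3, and it drops to a polylogarithmic loss for every fixed detour above 3.
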